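# CHAINS AND COUNTERS IN LOW-ORDER RECONSTRUCTION OF REGULATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown boolean function is probed by experiments. Each experiment moves a set of variables away from their default values, and the size of this set is its *order*. In genetics the variables are genes, and only low orders are feasible. Gat-Viks, Karp, Shamir, and Sharan showed that order 2 suffices for chain functions, where the first perturbed variable in a priority list decides the output. Which other classes can be reconstructed at bounded order? What do their members look like? We prove a converse to their result. Consider any class that is closed under fixing and renaming variables and contains no modular counter, such as parity. It is determined by experiments of bounded order iff there is a bound $s$ on the number of perturbations in an experiment whose individual reversal changes the output. In that case every member with $n$ relevant variables is given by a priority list of sets of $O_s(\log n)$ variables. The logarithm is necessary already for $s=3$. The main step also bounds the monotone block sensitivity of every boolean function in terms of its monotone sensitivity alone. For fixed $s\ge2$, with at most $n\le N/2$ relevant variables hidden among $N$, we determine the number of experiments that a randomized scheme needs at each order $q\ge 2s$, up to a factor $O(\log n)$.

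**Key words.** function reconstruction, experimental design, decision lists, sensitivity

**AMS subject classifications.** 06E30, 68Q32, 62K99

## 1. Introduction.

This paper concerns the boolean functions that can be recovered from small perturbations of a single input. There are $N$ variables, each with a default value. An *experiment* reverses the values of some of them and reports the value of an unknown function. Its *order* is the number of reversed variables. A class of functions has *bounded order* if experiments up to some order, independent of $N$, distinguish all its members. Our problem is to describe such classes.

The question comes from genetics. There the variables are genes, the default input is the wild type, and an experiment is a mutant strain. Single and double mutants can be produced systematically, but strains with many mutations are hard to construct. Any prediction of their behavior from low-order data rests on a hypothesis about the regulatory logic. One would like to know which hypotheses can support such predictions.

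Some hypothesis is needed, since unrestricted regulation requires exponentially many experiments [1]. Gat-Viks and Shamir [8] proposed *chain functions* as a model of signaling pathways. Gat-Viks, Karp, Shamir, and Sharan [7] showed that, under a natural assumption on the wild type, these functions are determined by experiments of order 2. They bounded the number of experiments at each order and also treated conjunctions and disjunctions of disjoint chains. Their results leave open whether chains are one convenient model among many unrelated ones, or are dictated by the restriction to low order.

A related line of work studies the sensitivity of boolean functions. Gopalan et al. [9] proved that a function of sensitivity $s$ is determined by its values on a ball of radius $2s$. By Huang's theorem [11], such a function has a decision tree of depth polynomial in $s$. These theorems do not explain chains, which can be sensitive to all their variables at the wild type. The appropriate measures allow changes in one direction only. Knop et al. [14] studied monotone block sensitivity and hitting set complexity. They bounded the latter by $O(b^2\log r)$, where $b$ is the monotone block sensitivity and $r$ is the number of monomials of the function. However, $r$ can be exponential even when $b=2$. Byramji et al. [2] showed that both measures equal the monotone sensitivity when the function is monotone or symmetric. We know of no earlier bound on monotone block sensitivity in terms of monotone sensitivity alone for general functions.

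We show that chain structure is forced, with one exception. Let a class be closed under fixing and renaming variables, and suppose that it has bounded order. Then either it contains a modular counter, or each member with $n$ relevant variables is a chain whose links are sets of $O(\log n)$ variables (Theorem 11). The constant depends only on the class, and the logarithm cannot be improved. No representation of the functions is assumed in advance.

The governing parameter is the monotone sensitivity $s$, which we call the *rescue number*. The functions with $s\le 1$ are exactly the chains of single variables. For general $s$ we prove that the output of every experiment is enforced by a random set of $2^{O(s\log^2(2s))}$ of its perturbations, in a sense made precise in section 3. This gives a bound of the same form on monotone block sensitivity, and a bound of $O_s(\log n)$ on hitting set complexity.

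We also count experiments. For fixed $s\ge2$, order $q\ge2s$, and at most $n$ relevant variables, where $4s\le n\le N/2$, the randomized complexity of reconstruction is
$$n^{2s}+(nN/q)^s+n\log N$$
up to a factor $O(\log n)$. For ordinary chain functions we raise the lower bound $\Omega(nN/q^2)$ of [7] to $\Omega(nN/q)$.

Section 2 introduces the notions that we use. Section 3 proves the structure theorem for a single function. Section 4 characterizes the classes of bounded order and counts experiments. Section 5 specializes the results to regulation by activators and repressors.

## 2. Chains and rescue numbers.

We identify an experiment with the set of genes that it perturbs, so the wild-type states play no further role. Logarithms are to base 2.

**Functions and classes.** Let $U$ be a set of $N$ genes. A *function* is a map $f:2^U\to\{0,1\}$, where $f(S)$ is the output when exactly the genes of $S$ are perturbed. We write $S+v$ and $S-v$ for adding and deleting a gene. A *regulator* is a gene on which $f$ depends.

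For disjoint $B,V\subseteq U$, the *restriction* of $f$ to $V$ in the *background* $B$ is the function $T\mapsto f(B\cup T)$ on subsets of $V$. A class is *hereditary* if it is closed under restriction and renaming of genes. It has *order at most $q$* if any two members on the same genes that agree on all sets of size at most $q$ are equal.

A function is *symmetric* if $f(S)$ depends only on $|S|$. A *counter* is a family of functions $S\mapsto w_{|S|}$, one for each number of genes, where $w_0,w_1,\dots$ is a fixed nonconstant periodic sequence.

**Chains.** A *chain of width $w$* is a list $(A_1,c_1),\dots,(A_k,c_k)$ with $|A_i|\le w$, $c_i\in\{0,1\}$, and $A_k=\emptyset$. Its value at $S$ is $c_i$ for the least $i$ with $A_i\subseteq S$. In learning theory these are called monotone term decision lists [10, 15]. By [7, Proposition 1], the chain functions reconstructed in [7] are chains of width 1.

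**Rescue.** A gene $v\in S$ *rescues* $S$ if $f(S-v)\ne f(S)$. The *rescue number* $s(f)$ is the largest number of genes that rescue a single set. The *block rescue number* $b(f)$ is the maximum, over $S$, of the number of disjoint sets $D\subseteq S$ with $f(S\setminus D)\neq f(S)$. A *core* of $S$ is a set $B\subseteq S$ such that $f$ is constant on the sets between $B$ and $S$.

If perturbed genes are encoded by 0, then $s(f)$ and $b(f)$ are the monotone sensitivity and monotone block sensitivity of [2, 14]. The hitting set complexity is the least $k$ such that every set has a core of size at most $k$. In a chain, the first listed set contained in $S$ is a core of $S$. Hence a chain of width $w$ satisfies $s(f)\le b(f)\le w$.

A *$\rho$-thinning* of a set keeps each element independently with probability $\rho$. Part (c) of the next lemma is the argument of [9], which uses only deletions.

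**LEMMA 1.** *Let $s(f),s(g)\le s$.*

(a) *For any $B\subseteq U$ and any map $\varphi:U'\to U$, the function $X\mapsto f(B\cup\varphi(X))$ has rescue number at most $s$. Also, $s(f\oplus g)\le2s$.*

(b) *For any $B,T$ there is $A\subseteq T$ with $|A|=\min\{s,|T|\}$ and $f(B\cup A)=f(B\cup T)$.*

(c) *A minimal set on which $f$ and $g$ differ has size at most $2s$.*

(d) *If $X$ is a $\rho$-thinning of $S$, then $\Pr[f(X)=f(S)]\ge\rho^s$.*

*Proof.* (a) If $x$ rescues $X$, then $\varphi(x)$ lies outside $B\cup\varphi(X-x)$ and rescues $B\cup\varphi(X)$. Distinct such $x$ therefore give distinct rescuing genes. A gene that rescues a set for $f\oplus g$ rescues it for $f$ or for $g$.

(b) By (a), as long as more than $s$ genes of $T$ remain, one of them can be deleted without changing the value.

(c) Every gene of such a set rescues it for $f\oplus g$.

(d) Let $u(\rho)$ be the probability in question. Differentiating with respect to the survival probability of each gene gives
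$$\rho u'(\rho)\le\sum_{v\in S}\Pr[v\in X,\ f(X)=f(S),\ v\text{ rescues }X]\le s\,u(\rho).$$
Thus $u(\rho)/\rho^s$ is nonincreasing, and $u(1)=1$. ∎

If $f(A)\ne f(A')$, we say that $A$ *beats* $A'$ when $f(A\cup A')=f(A)$. Exactly one of the two sets beats the other. For single genes this is the comparison experiment of [7].

**PROPOSITION 2.** *A function is a chain of width 1 iff its rescue number is at most 1.*

*Proof.* Necessity was noted above. Let $s(f)\le1$ and $U\neq\emptyset$. It suffices to find a gene $v$ such that $f$ is constant on the sets containing $v$. We can then list $v$ first and apply induction to $U-v$.

Suppose that there is no such gene. By Lemma 1(b), each $v$ has a partner $u$ with $f(\{u,v\})\ne f(\{v\})$. Since $u$ rescues this pair, $v$ does not, and so $u$ beats $v$. The bipartite tournament on the genes therefore has a directed cycle, and a shortest one has length 4.

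Let $a,a'$ be the genes of value 0 on this cycle, and let $b,b'$ be those of value 1. We have $f(\{a,a'\})=0$, as otherwise both genes would rescue the pair. Exactly one of $\{a,b\}$ and $\{a',b\}$ has value 0. Two pairs in $\{a,a',b\}$ thus have value 0, which forces $f(\{a,a',b\})=0$. In the same way, $\{a,a',b'\}$ has value 0 and the other two triples have value 1. Hence two genes rescue $\{a,a',b,b'\}$, a contradiction. ∎

## 3. Functions of bounded rescue number.

For larger rescue numbers, comparisons can be cyclic, and cores of bounded size need not exist. We use random sets in their place. A *$t$-witness* for $S$ is a random set $X\subseteq S$, always of size at most $t$, such that
$$\Pr[f(X\cup T)\ne f(S)]\le\tfrac1{100}\qquad\text{for every }T\subseteq S\text{ with }|T|\le t.$$
The same $t$ bounds both sizes, which allows witnesses to be compared with one another. Achieving this is the main difficulty. A fixed-point argument gives a random set that resists only sets much smaller than itself. We then repeatedly square its failure probability until it resists sets of its own size.

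### 3.1. Stable random sets.

Fix $s\ge1$, a function $f$ with $s(f)\le s$, a set $S$, and an integer $m\geq 1$. Let $\Omega$ be the family of subsets of $S$ of size at most $s$, and let $\nu$ be a distribution on $\Omega$. For $0<\theta\le1$, let $\pi_\theta$ be the distribution of a $\theta$-thinning of a set drawn from $\nu$. Let $R_\theta$ be the union of $m$ independent sets drawn from $\pi_\theta$, and put
$$\beta(\theta)=\max_{A\in\Omega}\Pr[f(R_\theta\cup A)\ne f(R_\theta)].$$
If $j\ge1$ is an integer and $T\subseteq S$ has size at most $js$, then Lemma 1(b) and a union bound give
$$\Pr[f(R_\theta\cup T)\ne f(R_\theta)]\le\binom{js}{s}\beta(\theta)\le(ej)^s\beta(\theta).\tag{1}$$

The next proof combines the symmetry count of the sampling lemma [6] with an equilibrium, in the spirit of stable lotteries in committee selection [3].

**LEMMA 3.** *For every $m$ and $\theta$ there is a distribution $\nu$ with $\beta(\theta)\le s^2\theta^{-s}/m$.*

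*Proof.* For $A\in\Omega$, let $p_\nu(A)$ be the probability that some $v\in A$ satisfies $f(R_\theta\cup A)\ne f(R_\theta\cup(A-v))$. This is continuous in $\nu$. Associate with $\nu$ the set of distributions supported on the maximizers of $p_\nu$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\nu$, and then
$$\max_A p_\nu(A)=\sum_A\nu(A)p_\nu(A).$$

Draw $Y_0,\dots,Y_m$ independently from $\pi_\theta$. Mark the index $i$ if $Y_i$ contains a gene that belongs to no other $Y_j$ and rescues $\bigcup_jY_j$. At most $s$ indices are marked. By symmetry, and since $\pi_\theta(A)\ge\theta^s\nu(A)$,
$$\frac{s}{m+1}\ge\Pr[0\text{ is marked}]=\sum_A\pi_\theta(A)p_\nu(A)\ge\theta^s\max_Ap_\nu(A).$$
Deleting the genes of a set one at a time shows that $\beta(\theta)\le s\max_Ap_\nu(A)$. ∎

### 3.2. Improving the stability.

We need a version, for thinning, of the global hypercontractive inequality of Keevash et al. [12]. We prove it by induction on the coordinates, a strategy also used by Keller, Lifshitz, and Marcus [13].

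Let $(Z_i,Y_i)$, $1\le i\le m$, be independent and identically distributed pairs of sets in $\Omega$. Let $\pi$ be the distribution of $Y_i$; values of probability zero are ignored. For a map $g$ from $\Omega^m$ to a Euclidean space, define
$$Pg(Z)=\mathbb E[g(Y)\mid Z],\qquad \Gamma(g)=\max_{J,\,y_J}\ 4^{-|J|}\,\mathbb E\big[\|g(Y)\|^2\mid Y_J=y_J\big].$$
Here $J$ ranges over the subsets of $\{1,\dots,m\}$, and $Y_J=(Y_i)_{i\in J}$.

**LEMMA 4.** *If $\Pr[Y_i\ne\emptyset\mid Z_i]\le1/600$ always, then $\mathbb E\|Pg\|^4\le\Gamma(g)\,\mathbb E\|g\|^2$.*

*Proof.* First consider one coordinate. Let $d$ have mean zero, let $p\in\{2,4\}$, and write $\|d\|_p=(\mathbb E\|d\|^p)^{1/p}$. Put $\tilde d=d-d(\emptyset)$. Since $\pi(\emptyset)\ge1/2$, we have $\|d(\emptyset)\|\le2\|d\|_p$, so $\|\tilde d\|_p\le3\|d\|_p$. Since $\tilde d(\emptyset)=0$, the Cauchy–Schwarz inequality gives
$$\|P\tilde d\|^2\le\tfrac1{600}\,\mathbb E[\|\tilde d\|^2\mid Z].$$
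By Jensen's inequality, $\|P\tilde d\|_p\le\|\tilde d\|_p/\sqrt{600}$. As $Pd=P\tilde d-\mathbb EP\tilde d$, we obtain
$$\|Pd\|_p\le\tfrac{6}{\sqrt{600}}\|d\|_p\le\tfrac14\|d\|_p.$$

Any two vectors $a,u$ satisfy
$$\|a+u\|^4\le\|a\|^4+4\|a\|^2\langle a,u\rangle+8\|a\|^2\|u\|^2+3\|u\|^4,$$
because $(2\langle a,u\rangle+\|u\|^2)^2\le6\|a\|^2\|u\|^2+3\|u\|^4$. Take $a$ constant and $u=Pd$, which has mean zero. Then
$$\mathbb E\|a+Pd\|^4\le\Big(\|a\|^2+\tfrac14\mathbb E\|d\|^2\Big)^2+\tfrac3{256}\,\mathbb E\|d\|^4.\tag{2}$$

We now use induction on $m$, for all Euclidean spaces at once. The case $m=0$ is an equality. For $m\ge1$ write $g(y',y)=a(y')+d_y(y')$, where $y$ is the last coordinate and $a$ is the average of $g$ over it. Define a map into a larger Euclidean space by
$$G(y')=\Big(a(y'),\ \big(\tfrac12\sqrt{\pi(y)}\,d_y(y')\big)_y\Big).$$
Let $P'$ be the operator on the first $m-1$ coordinates. Applying (2) for each value of $Z_1,\dots,Z_{m-1}$ gives
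$$\mathbb E\|Pg\|^4\le\mathbb E\|P'G\|^4+\tfrac3{256}\sum_y\pi(y)\,\mathbb E\|P'd_y\|^4.$$

Since $\|a(y')\|^2\le\|G(y')\|^2\le\sum_y\pi(y)\|g(y',y)\|^2$, we have $\Gamma(a)\le\Gamma(G)\le\Gamma(g)$. Also $\Gamma(g(\cdot,y))\le4\Gamma(g)$. As $\sqrt\Gamma$ satisfies the triangle inequality, $\Gamma(d_y)\le9\Gamma(g)$. The induction hypothesis now yields
$$\mathbb E\|Pg\|^4\le\Gamma(g)\Big(\mathbb E\|a\|^2+\big(\tfrac14+\tfrac{27}{256}\big)\sum_y\pi(y)\,\mathbb E\|d_y\|^2\Big)\le\Gamma(g)\,\mathbb E\|g\|^2.\qquad∎$$

From now on let $\rho=1/(600s)$ and $K=(600s)^{9s}$. By Lemma 1(d), a failure of stability survives thinning with probability bounded away from zero. Lemma 4 shows that failures with this property are very rare. A similar opposition between noise stability and hypercontractivity, on the uniform cube, underlies the self-correction argument of [9].

**LEMMA 5.** *For every $\nu$ and $0<\theta\le1$ we have $\beta(\theta)\le K\beta(\rho\theta)^2$.*

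*Proof.* Draw the $Z_i$ from $\pi_\theta$, and let $Y_i$ be a $\rho$-thinning of $Z_i$. Then $Y_i$ has distribution $\pi_{\rho\theta}$, and the hypothesis of Lemma 4 holds. Write $\beta'=\beta(\rho\theta)$ and $R=\bigcup_iY_i$. Fix $A\in\Omega$, and let $g(y)$ be the indicator of
$$f\Big(A\cup\bigcup_iy_i\Big)\ne f\Big(\bigcup_iy_i\Big).$$
Thus $\mathbb Eg(Y)^2\le\beta'$.

To bound $\Gamma(g)$, fix $y_J$ with $|J|=j$, and let $T=\bigcup_{i\in J}y_i$. The sets $Y_i$, $i\in J$, are all empty with probability at least $2^{-j}$. Hence
$$\mathbb E[g(Y)\mid Y_J=y_J]\le2^j\Pr[f(R\cup T\cup A)\ne f(R\cup T)]\le2^{j+1}(e(j+1))^s\beta',$$
where we applied (1) to $T$ and to $T\cup A$. It follows that
$$\Gamma(g)\le4e^s\beta'\max_{x>0}x^s2^{-x}=4(s/\ln2)^s\beta'\le(6s)^s\beta'.$$

Given $Z$, regard $g(Y)$ as a function of the set of pairs $(i,v)$, $v\in Z_i$, that survive the thinning. By Lemma 1(a), its rescue number is at most $2s$. By Lemma 1(d), $Pg(Z)\ge\rho^{2s}$ whenever $g(Z)=1$. Therefore
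$$\Pr[g(Z)=1]\le\rho^{-8s}\,\mathbb E(Pg)^4\le\rho^{-8s}(6s)^s(\beta')^2\le K(\beta')^2.$$
Taking the maximum over $A$ proves the lemma. ∎

### 3.3. Witnesses.

We can now characterize bounded rescue number with no dependence on the number of genes.

**THEOREM 6.** *For every $s\ge1$ there is an integer $t(s)=2^{O(s\log^2(2s))}$ such that, if $s(f)\le s$, then every set has a $t(s)$-witness. Conversely, if every set has a $t$-witness, then $b(f)\le2t$. In particular, $s(f)\le s$ implies $b(f)\le2t(s)$.*

*Proof.* Put
$$h=\lceil\log(2s)\rceil,\quad M=Ks^2\rho^{-hs},\quad m=3000M^2,\quad t=t(s)=ms,\quad\varepsilon=\tfrac1{300}.$$
Fix $S$, and choose $\nu$ by Lemma 3 with $\theta=\rho^h$, so that $K\beta(\rho^h)\le M/m$. Lemma 5 says that $K\beta(\theta)\le(K\beta(\rho\theta))^2$. Using it $h$ times gives $\beta(1)\le(M/m)^{2s}$.

Let $X_S=R_1$. Then $|X_S|\le t$. By (1), every $T\subseteq S$ with $|T|\le3t$ satisfies
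$$\Pr[f(X_S\cup T)\ne f(X_S)]\le(3em)^s(M/m)^{2s}=(3eM^2/m)^s\le\varepsilon.\tag{3}$$

It remains to show that the stable value is the correct one. We prove by induction on $|S|$ that $p_S=\Pr[f(X_S)\ne f(S)]$ is at most $2\varepsilon$. Together with (3), this makes $X_S$ a $t$-witness.

If $|S|\le3t$, take $T=S$ in (3). Suppose that $|S|>3t$. Applying (3) in both directions to two independent copies of $X_S$ shows that their values differ with probability at most $2\varepsilon$. Hence $p_S(1-p_S)\le\varepsilon$, so either $p_S\le2\varepsilon$ or $1-p_S\le2\varepsilon$.

At most $2t$ genes belong to $X_S$ with probability greater than $1/2$, and at most $s\le t$ genes rescue $S$. Choose $v\in S$ of neither kind, and take $X=X_S$ and $X'=X_{S-v}$ independently. By (3) and the induction hypothesis,
$$\Pr[f(X\cup X')\ne f(X)]\le\varepsilon,$$
$$\Pr[v\notin X\text{ and }f(X\cup X')\ne f(X')]\le\varepsilon,$$
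$$\Pr[f(X')\ne f(S)]\le2\varepsilon.$$
Thus $1-p_S\ge\frac12-4\varepsilon>2\varepsilon$, and so $p_S\le2\varepsilon$.

For the converse, let $D\subseteq S$ satisfy $f(S\setminus D)\ne f(S)$. Take independent $t$-witnesses $X$ for $S$ and $X'$ for $S\setminus D$. Then
$$\tfrac{99}{100}\Pr[X\cap D=\emptyset]\le\Pr[f(X\cup X')\ne f(S)]\le\tfrac1{100}.$$
So $X$ meets $D$ with probability greater than $1/2$. Since $|X|\le t$, at most $2t$ such sets $D$ can be disjoint. ∎

### 3.4. From witnesses to chains.

The witnesses of different sets were chosen separately. We now assemble a single priority list from them. The procedure uses iterated reweighting, as in Clarkson [4], and an elimination step like that in the clique versus independent set protocol of Yannakakis [16].

**LEMMA 7.** *If $f$ has $n\ge1$ regulators and every set has a $t$-witness, where $t\geq1$, then $f$ is a chain of width at most $15t^2\log(n+1)$.*

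*Proof.* We may delete the genes that are not regulators. For $c\in\{0,1\}$, let $\mathcal A_c$ consist of the sets of size at most $t$ and value $c$. There are at most $L=(n+1)^t$ such sets in all. We first compute $f(S)$ by a few questions about $S$.

*Algorithm:* Give weight 1 to each set in $\mathcal A_0\cup\mathcal A_1$. Let $W_c$ denote the current total weight of $\mathcal A_c$. Call $A\in\mathcal A_c$ *strong* if the members of $\mathcal A_{1-c}$ that it beats have total weight at least $W_{1-c}/4$. In each round, ask for the first strong set contained in $S$, in some fixed order.

- If there is one, halve the weights of the sets that it beats.
- If there is none, change the weights of all strong sets to zero.

After $r=\lceil14\log L\rceil$ rounds, output the $c$ with the larger $W_c$, breaking ties arbitrarily.

*Correctness:* Each round multiplies $W_0W_1$ by at most $7/8$. This is clear if the product is zero or a strong set is found. Otherwise, draw one set from each side with probability proportional to its weight. One side wins the comparison with probability at least $1/2$. If strong sets carry a fraction $\sigma$ of that side's weight, then $1/2\le\sigma+(1-\sigma)/4$. So at least a third of its weight is removed.

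Let $c=f(S)$, and let $X$ be a witness for $S$. Since $X\subseteq S$, its weight is never changed to zero. The sets $A$ found by the algorithm are subsets of $S$ that do not depend on $X$. The expected number of rounds that find an $A$ with $f(X\cup A)\ne c$ is therefore at most $r/100$. With probability at least $1/2$ there are at most $r/50$ such rounds, and with probability at least $99/100$ we have $f(X)=c$. When both events occur, $X$ lies in $\mathcal A_c$ and its weight is halved at most $r/50$ times. Thus $W_c\ge2^{-r/50}$ at the end, and
$$\frac{W_{1-c}}{W_c}=\frac{W_0W_1}{W_c^2}\le L^2(7/8)^r2^{r/25}<L^22^{-r/7}\le1.$$

*The chain:* View the algorithm as a tree. The branches at a node are its strong sets in order, followed by the answer "none," to which we attach the empty set. For each leaf, form the union of the sets on its path and pair it with the output at that leaf. List these pairs in lexicographic order of the paths. The last set in the list is empty.

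The set of the leaf reached by $S$ is contained in $S$. Any earlier leaf leaves the path of $S$ through a set that is not contained in $S$. The list therefore computes $f$, and its width is at most $tr\le15t^2\log(n+1)$. ∎

Theorem 6 and Lemma 7 give the structure theorem.

**THEOREM 8.** *Every function with $n$ regulators and rescue number at most $s$, where $s\geq1$, is a chain of width at most $2^{O(s\log^2(2s))}\log(n+1)$. In particular, every set has a core of at most this size.*

The dependence on $n$ is optimal for every fixed $s\ge3$.

**PROPOSITION 9.** *There are functions of $n$ genes with rescue number at most 3 for which every chain has width at least $(1-o(1))\log n$.*

*Proof.* Erdős [5] showed that if $n>k$ and $\binom nk(1-2^{-k})^{n-k}<1$, then some tournament on $n$ vertices has the property that every $k$ vertices are all dominated by one further vertex. We may take $k=(1-o(1))\log n$. Let $U$ be the vertex set. Put $f(S)=1$ if $S$ is empty or has a *source*, that is, a vertex dominating the rest of $S$. Otherwise put $f(S)=0$.

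If $S$ has a source, no other vertex rescues it. If $f(S)=0$ and $v$ rescues $S$, then the source of $S-v$ has $v$ as its only in-neighbor in $S$. Four rescuing vertices would give four distinct vertices of indegree 1 in $S$. This is impossible, since four vertices span six arcs. Hence $s(f)\le3$.

Let $A$ be the first set of a chain for $f$. Then $f$ is constant on the supersets of $A$. If $|A|\le k$, some superset of $A$ has a source, whereas $U$ has none. So $|A|>k$. ∎

## 4. Reconstruction at bounded order.

We now return to classes of functions. We first determine when some bounded order suffices, and then how many experiments are needed.

### 4.1. The classes of bounded order.

We use Ramsey's theorem in the following form. For every $r$ there is $R$ such that, given two functions $f,g$ on a set $V$ of at least $R$ genes, there is an $r$-set $V'\subseteq V$ for which both restrictions to $V'$ in the background $V\setminus V'$ are symmetric. To see this, color each $D\subseteq V$ by $(f(V\setminus D),g(V\setminus D))$, and apply Ramsey's theorem successively to the sizes $1,\dots,r$.

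**PROPOSITION 10.** *A hereditary class has bounded order iff, for some $r$, it contains no two symmetric functions of $r$ genes that differ only at the full set.*

*Proof.* If the order is at most $q$, take $r=q+1$. Conversely, if the order is unbounded, then for any $R$ two members have a minimal set of disagreement $V$ with $|V|\ge R$. Their restrictions to $V$ in the empty background differ only at $V$. The Ramsey argument turns them into symmetric functions of $r$ genes that differ only at the full set. ∎

**THEOREM 11.** *For a hereditary class $\mathcal C$ the following are equivalent.*

(i) *$\mathcal C$ has bounded order and contains no counter.*

(ii) *The rescue number is bounded on $\mathcal C$.*

(iii) *The block rescue number is bounded on $\mathcal C$.*

(iv) *There is $t$ such that, for every member of $\mathcal C$, every set has a $t$-witness.*

*When these conditions hold, there is a constant $C$ such that every member with $n$ regulators is a chain of width at most $C\log(n+1)$.*

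*Proof.* Theorem 6 and the inequality $s(f)\le b(f)$ show that (ii), (iii), and (iv) are equivalent. Theorem 8 gives the last assertion. Condition (ii) implies (i) by Lemma 1(c), because the rescue numbers of a counter are unbounded.

Suppose now that $\mathcal C$ has order at most $q$ and unbounded rescue number. We must find a counter. Represent a symmetric member on $r$ genes by its word of values $w_0\cdots w_r$, and call such words *admissible*. By heredity, every nonempty consecutive subword of an admissible word is admissible. By the bound on the order, an admissible word of length $q+2$ is determined by its first $q+1$ letters. Thus one fixed rule gives each later letter of an admissible word from the preceding $q+1$ letters.

Take a member and a set $S$ whose set $V$ of rescuing genes is large. Restrict to $V$ in the background $S\setminus V$, and apply the Ramsey argument. For arbitrarily large $r$, this gives an admissible word $w_0\cdots w_r$ with $w_{r-1}\ne w_r$.

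Infinitely many of these words share their first $q+1$ letters. They are therefore prefixes of one infinite sequence. This sequence changes value infinitely often, and all its finite consecutive subwords are admissible. It is eventually periodic, since each letter is determined by the preceding $q+1$. Deleting an initial segment leaves a counter in $\mathcal C$. ∎

The exception for counters is necessary. The parity functions and their complements form a hereditary class of bounded order, and parity on $n$ genes requires width $n$.

### 4.2. The number of experiments.

In this subsection $s$ is fixed, and the implied constants may depend on it. The unknown function has rescue number at most $s$ and at most $n$ regulators, where $2\le n\le N$. The bounds $s$ and $n$ are known, but the regulators are not. A scheme may be randomized, and must identify each function with probability at least $2/3$.

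**PROPOSITION 12.** *For $q\ge2s$, reconstruction is possible with*
$$O\big((n^{2s}+(nN/q)^s)\log n+n\log N\big)$$
*experiments of order at most $q$.*

*Proof.* Put $\ell=\min\{q-2s,\lfloor N/(2n)\rfloor\}$ and $Q=N/(\ell+1)=O(n+N/q)$.

*Algorithm:* For $1\le j\le s$, choose $\lceil2Q^j\ln(3sn^s)\rceil$ independent *$j$-pools*. Each is the set obtained from $\ell+j$ independent uniform draws from $U$. Maintain a set $V$ of known regulators, initially empty. Perform the following experiments, never repeating one:

- all subsets of $V$ of size at most $2s$;
- all sets $B\cup X$, where $X$ is a $j$-pool, $B\subseteq V$, and $|B|\le2s-j$.

By Lemma 1(c), the first group determines $f$ on all subsets of $V$. Suppose that a set $S$ in the second group has $f(S)\ne f(S\cap V)$. Binary search along a maximal nested sequence from $S\cap V$ to $S$ then finds a new regulator. Add it to $V$ and continue. If there is no such $S$, output the function $f_V(S)=f(S\cap V)$.

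*Correctness:* Let $D$ be a set of $j$ regulators, $1\le j\le s$. The probability that the regulators in a given $j$-pool are exactly $D$ is at least
$$(\ell+1)^jN^{-j}(1-n\ell/N)\ge\tfrac12Q^{-j}.$$
There are at most $sn^s$ such sets $D$. With probability at least $2/3$, each of them therefore has such a pool. Assume that this happens.

If $f\ne f_V$, let $S$ be a minimal set on which they differ. By Lemma 1(c), $|S|\le2s$. The set $D=S\setminus V$ is nonempty. By minimality, each $v\in D$ satisfies $f(S-v)=f(S\cap V)\ne f(S)$. Hence $D$ consists of $j\le s$ regulators. Let $B=S\cap V$, and let $X$ be a pool for $D$. Then $f(B\cup X)=f(S)\ne f(B)=f_V(B\cup X)$, so the algorithm continues.

*Complexity:* Every experiment has order at most $2s+\ell\le q$. The first group has $O(n^{2s})$ experiments in total, and the second has $O(\sum_{j\le s}n^{2s-j}Q^j\log n)$. The searches use $O(n\log N)$ more. ∎

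**PROPOSITION 13.** *Let $s\ge1$ and $4s\le n\le N/2$. Reconstruction is impossible at orders below $2s$. At order at most $q$ it requires $\Omega((nN/q)^s)$ experiments. For $s\ge2$ it also requires $\Omega(n^{2s}+n\log N)$ experiments, whatever their order.*

*Proof.* Fix a set $V$ of $n-s$ genes, and let $f_0(S)=1$ iff $|S\cap V|\ge s$. For $s$-sets $A\subseteq V$ and $D\subseteq U\setminus V$, define a chain $f_{A,D}$ as follows. List the $s$-subsets of $V$ other than $A$ with value 1, then $D$ with value 0, then $A$ with value 1, and finally $\emptyset$ with value 0.

All these functions have width $s$ and at most $n$ regulators. The functions $f_{A,D}$ and $f_0$ differ exactly at the sets $S$ with $S\cap V=A$ and $D\subseteq S$. Thus order $2s$ is necessary. Moreover, an experiment of order at most $q$ separates $f_0$ from at most $\binom qs$ of the $\Omega(n^sN^s)$ functions $f_{A,D}$. When run on $f_0$, a correct scheme must separate it from each of them with probability at least $1/3$. This gives the bound $\Omega((nN/q)^s)$.

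Now let $s\ge2$. Take disjoint groups $V_1,\dots,V_{2s}$ of $\lfloor n/(2s)\rfloor$ genes each, and ignore all other genes. Define $f(S)$ by the first applicable rule.

- If $S$ contains two genes from one group, the value is 0.
- If $S$ misses a group, the value is the parity of the least index of a missed group.
- If $S$ contains one gene from every group, the value is arbitrary.

In the first case a rescuing gene must belong to any given pair from one group, so there are at most two. In the other cases it must belong to a group whose index has parity different from $f(S)$, so there are at most $s$. We obtain $2^{\Omega(n^{2s})}$ functions with rescue number at most $s$. Each experiment returns one bit, so $\Omega(n^{2s})$ experiments are necessary.

The disjunctions of $n$ genes similarly require $\Omega(n\log(N/n))$ experiments. Since $n\log N\le n\log(N/n)+n^{2s}$, the claim follows. ∎

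For $s\ge2$ the two propositions agree up to a factor $O(\log n)$. For $s=1$ the functions $f_0$ and $f_{A,D}$ are ordinary chain functions, so the term $nN/q$ in [7, Proposition 9] is optimal.

## 5. Regulation by activators and repressors.

Many biological models assume that the effect of each gene has a fixed direction. Call $f$ *sign-definite* if, for each gene, it is either nondecreasing or nonincreasing in that gene. Threshold functions are sign-definite, and so are the chain functions of [8] with arbitrary wild-type states.

Call a nonempty set $V$ of genes *redundant* if, in some background, the restriction to $V$ has one value at $V$ and the other value at every proper subset. This is the pattern of synthetic lethality. For sign-definite regulation it is the only obstacle to reconstruction at bounded order, and the constant in Theorem 8 becomes small.

**COROLLARY 14.** *A hereditary class of sign-definite functions has bounded order iff the sizes of its redundant sets are bounded. If they are at most $s$, where $s\geq1$, then order $2s$ suffices, and every member with $n$ regulators is a chain of width at most $15s^2\log(n+1)$.*

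*Proof.* Let $f$ be sign-definite, and consider a set $S$. By complementing $f$ we may assume that $f(S)=1$. Then $f$ is nondecreasing in each gene that rescues $S$. These genes, if any, form a redundant set, with the rest of $S$ as background. Conversely, every gene of a redundant set rescues the union of that set with its background. So $s(f)$ is the largest size of a redundant set, or 0 if there is none.

A symmetric sign-definite function is monotone in $|S|$, so the class contains no counter. Theorem 11 and Lemma 1(c) now give the claims about order.

For the width, let $S^+$ consist of the genes of $S$ in which $f$ is nondecreasing, and let $S^-=S\setminus S^+$. By Lemma 1(b), some $A\subseteq S^+$ with $|A|\le s$ has $f(S^-\cup A)=1$. Adding genes of $S^+$ and deleting genes of $S^-$ cannot lower this value. Thus $A$ is a core of $S$, and hence an $s$-witness. Apply Lemma 7. ∎

## 6. Concluding remarks.

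Chain functions were proposed because they resemble known pathways. Theorem 11 gives a mathematical reason for the priority rule behind them: every hereditary model that can be reconstructed at bounded order and contains no counter consists of chains of logarithmic width. Logarithmic width alone does not imply bounded order, and the exact criteria are conditions (ii)–(iv) of that theorem. Our bound on the length of the chains is only $n^{O_s(\log n)}$.

Two questions remain open. The first is whether the dependence on $s$ in Theorems 6 and 8 can be made polynomial. A polynomial bound on $b(f)$ in terms of $s(f)$ would imply the sensitivity theorem of [11], as one sees by taking the wild type antipodal to an input of largest block sensitivity. The second concerns the classes of bounded order that do contain a counter. Proposition 10 applies to them, but we have not described their members. It would be interesting to know whether they are all built from chains and polynomials of bounded degree modulo a fixed integer.
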